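# On the asymptotic FDR of SLOPE for fixed correlated designs and generically placed signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** SLOPE with the Benjamini–Hochberg tuning sequence controls the false discovery rate (FDR) under orthogonal designs. We prove that it does so asymptotically for deterministic designs with correlated columns, for most placements of the signal. The noise is Gaussian with known variance and the columns have unit length. The sparse eigenvalues of order proportional to $\max(k\log p,\log^3p)$ are bounded away from zero and infinity. The $k\le p^{1-\vartheta}$ nonzero coefficients have arbitrary magnitudes and uniformly random positions and signs. If $k\|X'X\|\log^2p=o(p)$, then the FDR is at most $q+o(1)$, and the power is asymptotically optimal among procedures making $O_P(k)$ discoveries. When $k\|X'X\|\log^2p=O(p)$, we bound the FDR using an explicit inflation factor. For strong signals and $k\asymp n/\log^2p$, the nominal level is exceeded on every design in this class. For isotropic designs and strong signals, we also find the exact sparsity at which the heuristic sequence of Bogdan et al. loses FDR control.

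## 1 Introduction

Consider the regression model
$$Y=Xb^0+\epsilon,\qquad \epsilon\sim N(0,I_n),$$
where $X$ is an $n\times p$ matrix with columns $X_j$ of unit length and $b^0$ has $k$ nonzero entries. The known noise level has been scaled to one. The Sorted L-One Penalized Estimator (SLOPE; Bogdan et al., 2015) is a minimizer $\hat b$ of
$$\tfrac12\|Y-Xb\|^2+J_\lambda(b),\qquad J_\lambda(b)=\sum_{i=1}^p\lambda_i|b|_{(i)},$$
where $\lambda_1\ge\dots\ge\lambda_p>0$ and $|b|_{(1)}\ge\dots\ge|b|_{(p)}$. Fix $q\in(0,1)$ and write $\bar\Phi=1-\Phi$. When $X'X=I$, the thresholds of Benjamini and Hochberg (1995),
$$\lambda_i^{BH}=\bar\Phi^{-1}\big(qi/(2p)\big),$$
give FDR at most $q$.

For other designs, shrinkage leaves part of each signal in the residual, and irrelevant columns can pick it up. Bogdan et al. (2015) treated this effect heuristically as additional noise. In the form used by Kos and Bogdan (2020), their corrected sequence is $\lambda_1^H=\lambda_1^{BH}$ and
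$$\lambda_i^H=\min\big(\lambda_{i-1}^H,\ f_i\lambda_i^{BH}\big),\qquad f_i^2=1+\frac{\sum_{j<i}(\lambda_j^H)^2}{n-i-2}.\tag{1.1}$$
We put $\lambda_i^H=\lambda_{i-1}^H$ for $i\ge n-2$.

SLOPE attains minimax estimation rates under Gaussian designs and under restricted eigenvalue conditions (Su and Candès, 2016; Bellec et al., 2018). Its FDR is less well understood. Kos and Bogdan (2020) proved that the FDR tends to zero for the inflated sequence $(1+\delta)\lambda^{BH}$. They assumed independent Gaussian predictors, strong signals and $k^2\log p=o(n)$. They asked whether the signal condition can be dropped, whether the level $q$ can be attained, and whether $\lambda^H$ tolerates more signals. They also identified independence of the predictors as a restrictive assumption.

Hejný et al. (2023) obtained asymptotic control for fixed $p$ when each null predictor is uncorrelated with all other predictors. Exact asymptotics are available for independent Gaussian predictors under linear sparsity (Hu and Lu, 2019; Bu et al., 2021). For block-correlated designs, Ke et al. (2020) computed error exponents along the LASSO path. Such exponents do not determine a constant FDR level.

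In this article we show that neither $\lambda^{BH}$ nor $\lambda^H$ needs independent predictors. We take a fixed design with well-behaved sparse eigenvalues and assume $k\le p^{1-\vartheta}$. As in Candès and Plan (2009), the positions and signs of the signals are random. If $k\|X'X\|\log^2p=o(p)$, SLOPE asymptotically controls the FDR at level $q$ for all signal magnitudes, and it has the same limiting power as under an orthogonal design. We impose no irrepresentability condition, and individual correlations need not be small. We also compute what happens at the boundary of this sparsity range.

## 2 Asymptotic Properties of SLOPE

### 2.1 False Discovery Rate and Power

Let $a_1,\dots,a_k>0$ be arbitrary and put $a_{k+1}=\dots=a_p=0$. We set $b^0_{\pi(l)}=\xi_la_l$, where $\pi$ is a uniform permutation and the $\xi_l$ are uniform signs. These are independent of each other and of $\epsilon$. The design is deterministic. All quantities may depend on $p$, and $p\to\infty$. If the minimizer is not unique, any measurable choice is allowed.

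Let $S$ be the support of $b^0$. Let $R$ be the number of nonzero entries of $\hat b$, and let $V$ be the number of those outside $S$. Define
$$FDP=\frac{V}{R\vee1},\qquad FDR(b^0)=\mathbb E[FDP\mid b^0],\qquad \Pi=\frac{\mathbb E(R-V)}k .$$
Thus $FDR(b^0)$ is the usual frequentist FDR. The statement $FDR(b^0)\le q+o_P(1)$ means that, for each $\eta>0$, the proportion of signed permutations with FDR above $q+\eta$ tends to zero. Our benchmark for power is
$$\Pi^*=\frac1k\sum_{l\le k}\Phi\Big(a_l-\sqrt{2\log(p/k)}\Big).$$

### 2.2 Asymptotic FDR and Power

Write $G=X'X=(\rho_{ij})$, and let $\|G\|$ be its spectral norm. Fix $\vartheta,\kappa\in(0,1)$ and $K\ge1$. We use the following assumptions.

* **(A1)** $1\le k\le p^{1-\vartheta}$.
* **(A2)** $\kappa\|v\|^2\le\|Xv\|^2\le K\|v\|^2$ for all $v$ with at most $s=\lceil\kappa\max(k\log p,\log^3p)\rceil$ nonzero entries.
* **(A3)** $k\|G\|\log^2p\le Kp$.

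**Theorem 2.1.** *Assume (A1), (A2) and $k\|G\|\log^2p=o(p)$. Then SLOPE with $\lambda^{BH}$ or with $\lambda^H$ satisfies*
$$FDR(b^0)\le q+o_P(1),\qquad R=O_P(k),\qquad \Pi=\Pi^*+o(1).$$
*If also $k\to\infty$ and $\liminf\Pi^*>0$, then $FDP\to q$ in probability.*

The roadmap of the proof is in Section 3 and the details are in the Appendix. The next result shows that this power cannot be improved. It is a regression version of a sequence-model bound of Abraham et al. (2021).

**Proposition 2.2.** *Let $X$ have unit columns and let $k/p\to0$. Every selection rule with $R=O_P(k)$ has $\Pi\le\Pi^*+o(1)$.*

**Remark 2.3 (The assumptions on the design).** Condition (A2) is a sparse Riesz condition (Zhang and Huang, 2008). Suppose that the rows are independent, centered and uniformly sub-Gaussian, with a common covariance whose eigenvalues are bounded away from zero and infinity. Rescale the columns to unit length. By Vershynin (2012, Theorem 5.39 and Remark 5.40) and a union bound, with probability tending to one the sparse eigenvalues of order $cn/\log p$ are bounded away from zero and infinity, and $\|G\|=O(1+p/n)$. Under (A1), Theorem 2.1 therefore applies when
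$$k=o(n/\log^2p)\quad\text{and}\quad\log^4p=O(n).$$
This includes autoregressive designs with any fixed correlation in $(-1,1)$. For i.i.d. Gaussian entries, the law of $X$ is invariant under signed permutations of the columns. In that case our conclusions, averaged over $X$, hold for every fixed $b^0$.

**Remark 2.4 (The assumption on the signal).** Some placements must be excluded. Following the example of Zhao and Yu (2006), let $G$ consist of $3\times3$ blocks with $\rho_{12}=0$ and $\rho_{13}=\rho_{23}=2/3$. Put coefficients $\log p$ on the first two variables of $k/2=\lfloor\sqrt p\rfloor$ blocks and use $\lambda^{BH}$.

In the notation of Section 3.1, $\hat b-b^0=G^{-1}(Z-U)$ is uniformly $O_P(\sqrt{\log p})$. So with probability tending to one, $U_1,U_2\ge\lambda_R$ in all these blocks. If $\hat b_3=0$ in such a block, then
$$\lambda_R\ge U_3\ge\tfrac43\lambda_R+Z_3-\tfrac23(Z_1+Z_2).$$
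When $R\le2k$, this happens in only $o_P(k)$ blocks. Hence $FDP\ge1/3-o_P(1)$ for every $q$.

### 2.3 The sparsity boundary and the heuristic sequence

Put
$$N_0(x)=2p\bar\Phi(x),\qquad N_1(x)=\sum_{l\le k}\bar\Phi(x-a_l).$$
Let $r$ be the smallest positive integer with $N_1(\lambda_r^{BH})\le r$, and let $t=\lambda_r^{BH}$. Then $r\le k$, and $r$ measures the number of detectable signals. Define
$$\nu=\frac1p\sum_l(a_l\wedge t)^2,\qquad \omega_j=\sum_{i\ne j}\rho_{ij}^2,\qquad \Theta=\frac1p\sum_{j=1}^p\exp\Big(\frac{t^2\nu\,\omega_j}2\Big).$$
Since $\omega_j\le\|G\|$ and $t^2\asymp\log p$, the exponents are bounded under (A3). We allow the following tuning sequences.

* **(A4)** $\lambda_i\ge\lambda_i^{BH}$ for all $i$. For $i\le r$, we have $\lambda_i\le\lambda_i^{BH}+K/\sqrt{\log p}$ and $\lambda_i-\lambda_{i+1}\le K/(i\sqrt{\log p})$.

**Theorem 2.5.** *Assume (A1)–(A4). Then:*

*(i) $FDR(b^0)\le q\Theta+o_P(1)$.*

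*Suppose in addition that $\limsup q\Theta<1$, or that $\lambda$ is constant from an index $O(r)$ onwards. Then:*

*(ii) $R=O_P(r)$ and $\Pi=\Pi^*+o(1)$.*

*(iii) If $r\to\infty$, then $r/R=O_P(1)$ and*
$$FDP=\Theta\,\frac{N_0(\lambda_R)}R+o_P(1).$$
*For $\lambda^{BH}$ this is $FDP=q\Theta+o_P(1)$.*

Call a design *isotropic* if $\max_j|n\omega_j/p-1|\to0$. By Bernstein's inequality, column-normalized i.i.d. Gaussian designs are isotropic in probability. Call the signals *strong* if $\min_{l\le k}a_l-\sqrt{2\log(p/k)}\to\infty$.

**Corollary 2.6.** *Assume (A1)–(A3) and $2k\log^2(p/k)/n\to\beta\in(0,\infty)$.*

*(a) For strong signals and $\lambda^{BH}$, we have $FDP=\min(1,q\Theta)+o_P(1)$ and $\liminf\Theta\ge e^\beta$. For isotropic designs, $\Theta\to e^\beta$.*

*(b) For strong signals, an isotropic design and $\lambda^H$, we have $FDP\to1-1/u$ in probability. Here $u>1$ is the unique solution of*
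$$u-1=q\,w\,e^{\beta(1-w)},\qquad w=\min(u,1/\beta).$$
*The limit is at most $q$ if and only if $\beta\le\beta_q$, where $\beta_q>1$ solves $\beta_qe^{1-\beta_q}=1-q$.*

*(c) Suppose that the design is isotropic, $qe^\beta<1$, and $a_l=\sqrt{2\log(p/k)}-(\log\log p)^{1/3}$ for $l\le k$. Then $\lambda^H$ gives $FDP\to qe^\beta>q$ in probability.*

Thus $o(p)$ cannot be replaced by $O(p)$ in Theorem 2.1. For strong signals and isotropic designs, the heuristic sequence keeps the level up to $k\sim\beta_qn/(2\log^2(p/k))$, where $\beta_{0.2}\approx1.82$. Part (c) shows that this gain is not uniform over signal magnitudes.

## 3 Roadmap of the Proof

We approximate the statistics that determine the support of SLOPE by an explicit vector that is Gaussian given $b^0$. A shift of order $1/t$ changes the relevant tail probabilities by a constant factor, so the error must be $o(1/t)$ on the rare large coordinates. A perturbation argument gives this accuracy for most large coordinates of the Gaussian vector. Isoperimetry then shows that SLOPE has almost no other large coordinates.

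We assume (A1)–(A4) throughout. Positive constants $C,c$ depend only on $q,\vartheta,\kappa,K$ and may change between lines. Inequalities hold for all sufficiently large $p$, with the other parameters fixed. We write $\mathbb E[\,\cdot\,;\mathcal G]$ for expectation restricted to an event $\mathcal G$.

### 3.1 The support of SLOPE and preliminary facts

Put $Z=X'\epsilon$, $U=X'(Y-X\hat b)$ and $T=\hat b+U$. Optimality means $U\in\partial J_\lambda(\hat b)$, that is,
$$\sum_{i\le m}|U|_{(i)}\le\sum_{i\le m}\lambda_i\ \text{ for all }m,\qquad \langle U,\hat b\rangle=J_\lambda(\hat b).\tag{3.1}$$
Summation by parts shows that equality holds at $m=R$. The residual is the projection of $Y$ onto a closed convex set. Both the residual and the fit are therefore unique and 1-Lipschitz in $Y$.

We use Theorems 3.1 and 3.2 of Kos and Bogdan (2020) in the following form.

* **(KB)** $R$ is the smallest maximizer of $m\mapsto\sum_{i\le m}(|T|_{(i)}-\lambda_i)$ over $0\le m\le p$. Moreover, $\hat b_j\neq0$ if and only if $|T_j|>\lambda_{R\vee1}$, and then $U_j\operatorname{sgn}(\hat b_j)\ge\lambda_R$.

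The normal hazard rate $\chi=\phi/\bar\Phi$ is increasing and satisfies $z_+\le\chi(z)\le z_++1$. We compare tails through $\log(\bar\Phi(z-u)/\bar\Phi(z))=\int_{z-u}^z\chi$. In particular, $\lambda_1\le Ct$,
$$\lambda_i^{BH}\le t+\log(r/i)/t\quad(i\le r),\qquad N_0(t+v/t)=(1+o(1))\,qre^{-v}\quad(v=O(\log t)).\tag{3.2}$$

Call $i\ne j$ *neighbors*, written $i\sim j$, if $|\rho_{ij}|>t^{-5/2}$. By (A2), $|\rho_{ij}|\le1-\kappa$ and each index has at most $Kt^5$ neighbors. Also, for every $v\in\mathbb R^p$,
$$\|Xv\|^2\ge\kappa\|v\|^2-\|v\|_1^2/(s-1).\tag{3.3}$$
This follows from Maurey's argument, as in Oliveira (2016). Let $\bar v$ be the average of $s$ independent copies of $\|v\|_1\operatorname{sgn}(v_I)e_I$, where $P(I=i)=|v_i|/\|v\|_1$. Then
$$0\le\mathbb E\,\bar v'(G-\kappa I)\bar v\le(1-1/s)\,v'(G-\kappa I)v+\|v\|_1^2/s.$$

**Lemma 3.1.** *The ratio $N_1/N_0$ is nondecreasing. There is $c_0>0$ such that:*

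*(a) $N_1(x)\le Cr^{c_0}N_0(x)^{1-c_0}+p^{-c_0}N_0(x)$ for $\lambda_k^{BH}-1\le x\le t$.*

*(b) If $r\to\infty$, then $N_1(t+v/t)\ge\frac r2e^{-(1-c_0)v}$ for each fixed $v\ge0$.*

*(c) $N_1(t)=k\Pi^*+o(k)$.*

### 3.2 The approximating vector

Let $b^c$ be $b^0$ with its entries clipped to $[-t,t]$. It approximates the part of the signal that shrinkage leaves in the residual. Define
$$d=b^0-b^c,\qquad h=\hat b-d,\qquad\theta=(G-I)b^c,\qquad M=b^0+Z,\qquad W=M+\theta.$$
Then
$$U=W-d-Gh,\qquad T=W-(G-I)h.\tag{3.4}$$

Put $F_j=\bar\Phi(t+1-|\theta_j|)/\bar\Phi(t+1)$, so that $1\le F_j\le e^{2t|\theta_j|}$. For $x\le t+1$, write $z_j=z_j(x)=x-|b_j^0+\theta_j|$. Then
$$P(|W_j|>x\mid b^0)\le2\bar\Phi(z_j)\le2F_j\bar\Phi(x-|b_j^0|).\tag{3.5}$$
If $x\ge0$, the conditional density of $|W_j|$ on $[x,t+1]$ is at most $4t\bar\Phi(z_j)$.

**Lemma 3.2.** *For all $j,l$ and $0\le u\le t$,*
$$\mathbb E\big[(1+\theta_j^2)F_j\mathbf 1\{|\theta_j|\ge u\}\ \big|\ \pi(l)=j\big]\le Ce^{-ctu}.$$

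In particular, the $F_j$ are uniformly integrable. Now put
$$g_j(x)=\frac{P(|\theta_j+Z_j|>x\mid b^0)}{2\bar\Phi(x)},\qquad V_W(x)=\#\{j\notin S:|W_j|>x\}.$$

**Lemma 3.3.** *(a) We have $p^{-1}\sum_{j\notin S}\sup_{|x-t|\le1}g_j(x)=\Theta+o_P(1)$. The same holds with the infimum.*

*(b) For each $\eta\in(0,1)$ there is an event $\mathcal G_\eta$ with $P(\mathcal G_\eta)\to1$ such that, for $|x-t|\le1$,*
$$P\big(|V_W(x)-\Theta N_0(x)|>\eta N_0(x),\ \mathcal G_\eta\big)\le C\eta^{-2}\big(N_0(x)^{-1}+t^{-1/2}\big).$$

### 3.3 Comparison of $T$ and $W$

Fix an integer $D\ge1$. Call $\lambda$ *truncated* if it is constant from the index $Dr$ onwards. For such a sequence put
$$\lambda_*=\lambda_p,\qquad x_0=\lambda_*-1/t,\qquad L=\log t,\qquad \mathcal I=[t-5L/t,\ \lambda_*).$$
Let $C_D$ denote constants that may also depend on $D$. By (A4) and (3.2), $\lambda_*\le t+C/t$ and
$$|\lambda_*-t|\le\frac{C_D}t,\quad \sum_i(\lambda_i-\lambda_*)\le\frac{C_Dr}t,\quad \sum_i(\lambda_i-\lambda_*)^2\le\frac{C_Dr}{t^2},\quad\sum_i(\lambda_i-\lambda_{i+1})^2\le\frac{C_D}{t^2}.\tag{3.6}$$
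For $x\in\mathcal I$ we have $N_0(x)\ge cr$, and $|T_j|>x$ is equivalent to $|U_j|>x$. By (3.1) and (3.6),
$$\#\{j:|U_j|>t+1\}\le C_Dr/t.\tag{3.7}$$
Define the excess probability
$$\mathrm{ex}_j(x)=P(|U_j|>x\mid b^0)-P(|W_j|>x\mid b^0).$$

**Lemma 3.4.** *Let $\lambda$ be truncated. There is an event $\mathcal G$, determined by $b^0$, with $P(\mathcal G)\to1$ and the following properties.*

*(a) $\mathbb E[\|Xh\|^2;\mathcal G]\le Cr$.*

*(b) For $x\in\mathcal I$,*
$$\mathbb E\Big[\sum_{j\notin S}\mathrm{ex}_j(x);\mathcal G\Big]\le t^{-c}N_0(x),\qquad \mathbb E\big[\#\{j\in S:|U_j|>x\};\mathcal G\big]\le C(r+N_1(x)).$$

*(c) For fixed $z\ge4$, $\ \mathbb E[\sum_{j:\,0<|b_j^0|\le t-z}\mathrm{ex}_j(x_0);\mathcal G]\le C_Dr/z^2$.*

*(d) For fixed $\eta,x_{\min}\in(0,1)$, with probability tending to one,*
$$\mathbb E\big[\#\{j:|U_j|>x\}\mid b^0\big]\le(\Theta+\eta)N_0(x)+Cr\sqrt t\quad\text{for all }x\ge x_{\min}.$$

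Let $A=\{i:|U_i|>x_0\}$. Part (b), (3.5) and Lemma 3.2 give
$$\mathbb E[|A|;\mathcal G]\le C_Dr.\tag{3.8}$$
The proofs of Lemma 3.2 and Lemma 3.4(a,b) use only upper bounds on the magnitudes. These results and (3.8) therefore remain true, uniformly and with the same $r$ and $t$, if one $a_l$ is replaced by zero.

Put $\gamma=\kappa/10$. Call $j$ *quiet* for a given response if
$$|U_i|\le\gamma t\ \text{ for }i=j\text{ and all }i\sim j,\qquad\sum_{i\in A\setminus\{j\}}\rho_{ij}^2\le t^{-3},\qquad|A|\le rt.$$

**Lemma 3.5.** *Let $\lambda$ be truncated and let $j$ be quiet for a response $y$. Mark by a tilde the quantities for the response $y+xX_j$, where $x\in\mathbb R$. If $|\tilde U_j|\le t+1$, then*
$$|\tilde T_j-T_j-x|\le Ct^{-2},\qquad|\tilde T_i|\le(1-\gamma)t\ \text{ for all }i\sim j.$$

Put $\delta=2t^{-3/2}$. Call $j$ *regular* if $|T_j-W_j|\le\delta$ and $|T_i|\le(1-\gamma)t$ for all $i\sim j$.

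**Proposition 3.6.** *Let $\lambda$ be truncated.*

*(a) For $x\in\mathcal I$, $\ \mathbb E[\#\{j\notin S\text{ irregular}:|T_j|\vee|W_j|>x\};\mathcal G]\le t^{-c}N_0(x)$.*

*(b) $\#\{j\text{ irregular}:|T_j|\vee|W_j|>x_0\}=o_P(r)$.*

The last lemma removes the truncation.

**Lemma 3.7.** *If $\limsup q\Theta<1$, then $\lim_{D\to\infty}\limsup_pP(R\ge Dr)=0$.*

### 3.4 Proof of Theorem 2.5

Passing to subsequences, assume that $\Theta$ converges and that $r$ either diverges or is bounded. Part (i) is trivial if $\lim q\Theta\ge1$.

Replacing $\lambda_i$ by $\lambda_{i\wedge Dr}$ preserves (A4). On $\{R<Dr\}$, the vector $\hat b$ also minimizes the truncated objective, which is pointwise at least as large and has the same value at $\hat b$. By Lemma 3.7 it therefore suffices to treat truncated sequences. For (i), it suffices to bound $FDP\cdot\mathbf 1\{R<Dr\}$. By (3.8), $R\le|A|=O_P(r)$.

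**Step 1: a lower bound on $R$ when $r\to\infty$.** Fix a small $\eta>0$ and put $m=\lceil\eta r\rceil$. The mean $\bar\lambda$ of $\lambda_1,\dots,\lambda_m$ is at most $t+(\log(1/\eta)+C)/t$. By (KB), if $m$ entries of $|T|$ exceed $\bar\lambda$, then $R\ge m$.

Fix $v_0>0$ and put $v=\log(1/\eta)+C+v_0+1$. The events $E_l=\{\xi_lM_{\pi(l)}>t+v/t\}$, $l\le k$, have total probability $N_1(t+v/t)$, and this tends to infinity. Two given signals are neighbors with probability at most $Ct^5/p$. For non-neighbors, inequality (5.1) of the Appendix applies. The number of $E_l$ that occur thus has variance at most $2N_1+3t^{-1/2}N_1^2$, where $N_1=N_1(t+v/t)$.

The variables $\theta_{\pi(l)}$ and $\xi_lM_{\pi(l)}$ are independent. Apply Lemma 3.2 and Markov's inequality. With probability at least $1-Ce^{-cv_0}-o(1)$, at least $N_1/2$ signals then have $|W_j|>\bar\lambda+1/t$. By Lemma 3.1(b), this number exceeds $2\eta r$ when $\eta$ is small enough, given $v_0$. All but $o_P(r)$ of these signals are regular. Letting $v_0\to\infty$ proves $r/R=O_P(1)$.

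**Step 2: the FDP when $r\to\infty$.** Now $\lambda_R=t+O_P(1/t)$. By (KB) and Proposition 3.6(b),
$$V_W(\lambda_R+\delta)-o_P(r)\le V\le V_W(\lambda_R-\delta)+o_P(r).$$
Lemma 3.3(b) gives $V_W(t+v/t)/r-q\Theta e^{-v}\to0$ in probability. By monotonicity this holds uniformly for $v$ in compact sets. Hence $V=\Theta N_0(\lambda_R)+o_P(r)$, which proves (iii). Since $N_0(\lambda_R)\le qR$ and $FDP\le1$, part (i) follows in this case.

**Step 3: the FDR when $r$ is bounded.** Fix a large integer $m_2$. Outside an event whose limiting probability vanishes as $m_2\to\infty$, the following statements hold:

* At most $m_2$ indices have $|T_i|\vee|W_i|>x_0$, and all of them are regular. In particular, no two indices with $|T_i|>x_0$ are neighbors.
* $\max_i|Z_i|\le Ct$.

We adapt a device of Kos and Bogdan. Let $T^{(j)}$ be $T$ with its $j$th entry set to $\infty$. Let $W^{[j]}$ have entry $\infty$ at $j$, entry $0$ at the neighbors of $j$, and entry $W_i-\rho_{ij}Z_j$ at every other $i$. For such a vector $w$, let $\mathcal R(w)$ be the smallest maximizer of $\sum_{i=2}^m(|w|_{(i)}-\lambda_i)$ over $m\ge1$. Given $b^0$, the number $R_j=\mathcal R(W^{[j]})$ is independent of $Z_j$.

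Suppose that $j$ is selected. Then $\mathcal R(T^{(j)})=R$, since only the first $R$ order statistics are increased. Raising absolute entries below $x_0$ to $x_0$ does not change $\mathcal R$. After this operation, the finite entries of $|T^{(j)}|$ and $|W^{[j]}|$ differ by at most $Ct^{-3/2}$.

If $R_j\ne R$, consider the sum of $|w|_{(i)}-\lambda_i$ over $R\wedge R_j<i\le R\vee R_j$. It is positive for one vector and nonpositive for the other. For the former vector, all entries involved exceed $\lambda_*$. Hence there are $m\le m_2$ and a nonempty set $H$ of at most $m_2$ pairwise non-neighboring indices such that
$$\min_{i\in H}|W_i|>x_0,\qquad\Big|\sum_{i\in H}|W_i|-\sum_{i=m+1}^{m+|H|}\lambda_i\Big|\le Cm_2t^{-3/2}.\tag{3.9}$$
As $\lambda_1=t+O(1/t)$, these $|W_i|$ are at most $t+1$.

The conditional covariance of $W_H$ is $I+O(t^{-5/2})$. On $\{\max_{i\in H}|Z_i|\le Ct\}$, its density is therefore at most twice the product of the marginal densities. By (3.5) and the density bound following it, the conditional probability that (3.9) holds in this region for some $H$ and $m$ is at most
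$$Cm_2^2\,t^{-1/2}\exp\Big(2\sum_i\bar\Phi(z_i(x_0))\Big)=o_P(1).$$

So, apart from an event of arbitrarily small limiting probability, $R_j=R$ for all selected $j$. Then
$$FDP\cdot\mathbf 1\{R<Dr\}\le\sum_{j\notin S}\frac{\mathbf 1\{|W_j|>\lambda_{R_j}-\delta,\ R_j<Dr\}}{R_j}.$$
By independence and Lemma 3.3(a), the conditional expectation of the right side is at most
$$\max_{m<Dr}\frac{N_0(\lambda_m-\delta)}m\cdot\frac1p\sum_{j\notin S}\sup_{|x-t|\le1}g_j(x)\le q\Theta+o_P(1).$$
This completes the proof of (i).

**Step 4: power.** In both cases $\lambda_{R\vee1}=t+O_P(1/t)$. Hence
$$R-V\ge\#\{j\in S:|W_j|>t+t^{-1/2}\}-o_P(r).$$
By Lemma 3.2, the count on the right has mean at least $N_1(t)-o(k)$. Lemma 3.1(c) gives $\Pi\ge\Pi^*-o(1)$, and Proposition 2.2 gives the reverse inequality. ∎

### 3.5 Proof of Theorem 2.1

Here $\Theta\to1$. Since $\|G\|\ge p/n$, we have $k\log^2p=o(n)$. In (1.1), $f_i$ increases with $i$ and $f_i=1+O(it^2/n)$ for $i=O(k)$. Moreover,
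$$\lambda_i^{BH}\le\lambda_i^H\le f_i\lambda_i^{BH},\qquad\lambda_i^H-\lambda_{i+1}^H\le f_i(\lambda_i^{BH}-\lambda_{i+1}^{BH}).\tag{3.10}$$
Both sequences thus satisfy (A4), after enlarging $K$ if necessary, and $\lambda_i^H=\lambda_i^{BH}+o(1/t)$ for $i=O(k)$. If $k\to\infty$ and $\liminf\Pi^*>0$, then $r\ge N_1(t)\to\infty$ by Lemma 3.1(c). All claims now follow from Theorem 2.5. ∎

## 4 Discussion

For the designs and generic signals considered here, strong local correlations do not affect the limiting FDR bound. A neighbor of a typical signal inherits at most the fraction $1-\kappa$ of its shrinkage, and so it is rarely selected. The inflation factor $\Theta$ comes from the accumulation of many small correlations. These cannot be avoided when $p\gg n$.

The simulations of Kos and Bogdan (2020) suggested that their square-root sparsity condition is necessary for $\lambda^{BH}$. Our results place the boundary at the order $n/\log^2p$. The two scales are hard to distinguish in samples of moderate size. Their setting $n=2000$, $p\approx4472$, $k=45$ already has $2k\log^2(p/k)/n\approx0.95$.

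Our error terms vanish slowly, and we give no finite-sample guarantee. The results do not cover $k=p^{1-o(1)}$, unknown noise variance, or the sequence $(1+\delta)\lambda^{BH}$ with a fixed inflation $\delta>0$. They also exclude designs with a dominant common factor, which violate (A2). We leave open whether random positions alone, without random signs, suffice.

## 5 Appendix

We use Gaussian concentration and the following three standard facts.

* **Negative association** (Joag-Dev and Proschan, 1983). Consider a uniform permutation of fixed numbers. The mean of a product of nonnegative nondecreasing functions of distinct coordinates is at most the product of the means.
* **Isoperimetry** (Borell, 1975). A 1-Lipschitz function of a standard Gaussian vector has the law of $g(\zeta)$, where $\zeta\sim N(0,1)$ and $g$ is nondecreasing and 1-Lipschitz.
* **Hypercontractivity** (Nelson, 1973). Let two events, with probabilities $P_1$ and $P_2$, depend on $Z_i$ and on $Z_j$ respectively. Their intersection has probability at most $(P_1P_2)^{1/(1+|\rho_{ij}|)}$.

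For distinct non-neighbors and $P_1,P_2\ge e^{-t^2}$, the last bound is at most
$$(1+3t^{-1/2})P_1P_2.\tag{5.1}$$

**Proof of Lemma 3.1.** Monotonicity of $N_1/N_0$ follows from that of $\chi$. Put $c_0=\vartheta/12$. Since $t(t+1)\le3\log p$, the magnitudes $a_l\le2c_0t$ contribute at most $p^{-\vartheta/2}N_0(x)$ to $N_1(x)$ for $x\le t$. The remaining magnitudes satisfy
$$\chi(w-a_l)\le(1-c_0)\chi(w),\qquad\lambda_k^{BH}-1\le w\le t+1.$$
Integrating over $[x,t]$ and using $N_1(t)\le r$ gives (a). Minimality of $r$ gives $N_1(t)>r-1$, so integration over $[t,t+v/t]$ gives (b).

For (c), note that $\lambda_k^{BH}=\sqrt{2\log(p/k)}+o(1)$, so $N_1(\lambda_k^{BH})=k\Pi^*+o(k)$. Along a subsequence with $r/k$ bounded below, $t-\lambda_k^{BH}\to0$. Along a subsequence with $r/k\to0$, part (a) gives $N_1(t)\le N_1(\lambda_k^{BH})=o(k)$. ∎

**Proof of Lemma 3.2.** Let $\psi(u)=\log(\bar\Phi(t-u)/\bar\Phi(t))$ for $u\ge0$. This function is increasing and concave with $\psi(0)=0$, hence subadditive. Also $\psi(u)\le2tu$. For $u\le t$ we have $\psi(u)\ge tu/2$ and
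$$\psi(u)-\psi((1-\kappa)u)\ge\int_{(1-\kappa)u}^u(t-w)\,dw\ge\frac{\kappa^2tu}2\ge\frac{\kappa^2}4\psi(u).$$
Put $\alpha=\kappa^2/8$, and let $\theta_j^{\rm far}$ be the contribution of non-neighbors to $\theta_j$. Then
$$(1+\alpha)\psi(|\theta_j|)\le(1-\alpha)\sum_{i\sim j}\psi(|b_i^c|)+4t|\theta_j^{\rm far}|.$$

Condition on $\pi(l)=j$. For $i\ne j$,
$$P(b_i^c\ne0)\le2k/p,\qquad\mathbb E(b_i^c)^2\le2\nu,\qquad\mathbb E\big[e^{\psi(|b_i^c|)};b_i^c\ne0\big]\le\frac{N_1(t)}{(p-1)\bar\Phi(t)}\le\frac4q.$$
Hölder's inequality gives $\mathbb Ee^{(1-\alpha)\psi(|b_i^c|)}\le1+Cp^{-\alpha\vartheta}$. For non-neighbors, $t^2\rho_{ij}^2(b_i^c)^2\le1/t$. The average of $e^{4t|\theta_j^{\rm far}|}$ over the signs is therefore at most $2\prod(1+9t^2\rho_{ij}^2(b_i^c)^2)$, with the product over non-neighbors. Negative association yields
$$\mathbb Ee^{(1+\alpha)\psi(|\theta_j|)}\le2\exp\big(Ct^5p^{-\alpha\vartheta}+18t^2\nu\omega_j\big)\le C.$$

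Every fixed moment of $\theta_j$ is bounded. Indeed, $\mathbb Ee^{4t|\theta_j^{\rm far}|}\le C$, while the contribution of the neighbors is at most $Kt^6$ and is nonzero with probability at most $Ct^5p^{-\vartheta}$. Finally, the bounds on $\chi$ give $\log F_j\le(1+o(1))\psi(|\theta_j|)$ uniformly, on considering $|\theta_j|\le t$ and $|\theta_j|>t$ separately. Hence
$$F_j\mathbf 1\{|\theta_j|\ge u\}\le e^{-\alpha tu/8}\,e^{(1+\alpha/2)\psi(|\theta_j|)},$$
and Hölder's inequality finishes the proof. ∎

**Proof of Lemma 3.3.** (a) For $|x-t|\le1$ we have $g_j(x)\le F_j$. For bounded $t\theta_j$, we have $g_j(x)=(1+o(1))\cosh(t\theta_j)$ uniformly. Also $\mathbb E\cosh(\sigma\zeta)=e^{\sigma^2/2}$. By Lemma 3.2 and $k=o(p)$, it suffices to show for smooth compactly supported $f$ that
$$\frac1p\sum_j\big(f(t\theta_j)-\mathbb Ef(t\sqrt{\nu\omega_j}\,\zeta)\big)\to0\quad\text{in }L^2.\tag{5.2}$$

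Draw indices $i,j$ independently and uniformly. Given these indices and $|b^c|$, the pair $(t\theta_i,t\theta_j)$ is a Rademacher sum. Its covariance is a submatrix of
$$\Sigma=t^2(G-I)\operatorname{diag}((b^c)^2)(G-I).$$
With probability tending to one, neither index has a neighbor in $S$, and then all coefficients are at most $t^{-1/2}$.

Given $i$, the non-neighbor part of $\Sigma_{ii}$ has mean $t^2\nu\omega_i+o(1)$. Its variance is at most $C/t$, because the squared entries of $b^c$ are negatively correlated. Next, (A2) gives $\|G\|\le K\lceil p/s\rceil\le Cp/t^6$ and $\|\Sigma\|\le Ct^4\|G\|$, while (A3) gives $\operatorname{tr}\Sigma\le Cp$. Thus
$$\mathbb E\Sigma_{ij}^2\le\mathbb E\big[\|\Sigma\|\operatorname{tr}\Sigma\big]/p^2\le Ct^{-2}.$$
By the Lindeberg theorem, the pair is asymptotically a pair of independent normal variables with variances $t^2\nu\omega_i$ and $t^2\nu\omega_j$. Expanding the square proves (5.2).

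(b) Let $\mathcal G_\eta$ be the event that both averages in (a) lie within $\eta/4$ of $\Theta$. Indices with $|\theta_j|>1$ contribute at most $Ce^{-ct}N_0(x)$ to $\mathbb EV_W(x)$, so Markov's inequality handles them.

For the other nulls, $P_j=P(|W_j|>x\mid b^0)$ lies in $[e^{-t^2},e^{-t^2/3}]$. For neighbors, hypercontractivity bounds the joint probability by $(P_i+P_j)e^{-\kappa t^2/6}$. For the other pairs use (5.1). On $\mathcal G_\eta$, the conditional variance of the count is thus at most $C(N_0(x)+t^{-1/2}N_0(x)^2)$. Apply Chebyshev's inequality. ∎

**Proof of Lemma 3.4.** (a) Put $w_j=|\theta_j+Z_j|+1$ if $d_j\ne0$, and $w_j=(|W_j|-t+L/t)_+$ otherwise. Let $Q=\|w\|+\sqrt r$. By (3.4), $\|Xh\|^2=\langle W-d-U,h\rangle$. By (3.1) and (3.6),
$$\langle U,h\rangle\ge J_\lambda(\hat b)-J_\lambda(d)\ge\lambda_*\Big(\sum_{d_j\ne0}\operatorname{sgn}(d_j)h_j+\sum_{d_j=0}|h_j|\Big)-\sqrt r\,\|h\|.$$
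Since $|\lambda_*-t|\le L/(2t)$, we obtain
$$\|Xh\|^2+\frac L{2t}\|h\|_1\le Q\|h\|.\tag{5.3}$$

At most $2r$ entries of $d$ are nonzero. For the other entries,
$$\mathbb E[w_j^2\mid b^0]\le C(1+\theta_j^2)F_j\bar\Phi(t-|b_j^0|)+C(L/t)^2F_j\bar\Phi(t-L/t-|b_j^0|).$$
The shift by $L/t$ multiplies the tail by at most $Ct$. Lemma 3.2 therefore gives $\mathbb EQ^2\le Cr$.

Let $\bar Q^2=\mathbb E[Q^2\mid b^0]$ and $\mathcal G=\{\bar Q^2\le rL\}$. Then $P(\mathcal G^c)\le C/L$. On $\mathcal G$, we have $Q^2\le2\bar Q^2$ with conditional probability at least $1/2$. In that case (5.3) gives $\|h\|_1^2\le8rt^2L^{-1}\|h\|^2=o(s)\|h\|^2$, and (3.3) gives $\|Xh\|\le C\bar Q$. As in Bellec and Tsybakov (2017), we now apply Gaussian concentration to the 1-Lipschitz function $\|Xh\|$ of $\epsilon$. This gives $\mathbb E[\|Xh\|^2\mid b^0]\le C\bar Q^2$ on $\mathcal G$ and proves (a).

*A tail bound for $U_j$.* Put $u_j^2=2\mathbb E[(Gh)_j^2\mid b^0]$. Suppose that $d_j=0$. Given $b^0$, the score $U_j$ is 1-Lipschitz in $\epsilon$, so it has the law of $g(\zeta)$ with $g$ nondecreasing and 1-Lipschitz. The monotone coupling minimizes the $L^2$ distance, and $U_j-W_j=-(Gh)_j$. Therefore
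$$\mathbb E\big(g(\zeta)-\zeta-b_j^0-\theta_j\big)^2\le u_j^2/2.$$
The function inside the square is nonincreasing in $\zeta$, so it is at most $u_j$ on $[0,\infty)$. Hence
$$P(U_j>x\mid b^0)\le\bar\Phi(x-b_j^0-\theta_j-u_j)$$
whenever the argument on the right is nonnegative. The same argument applies to $-U_j$.

For $0<x\le t+1$ and $z_j\ge u_j$, we obtain
$$\mathrm{ex}_j(x)\le2\big(\bar\Phi(z_j-u_j)-\bar\Phi(z_j)\big)\le2(e^{2tu_j}-1)\bar\Phi(z_j).\tag{5.4}$$
Without the restriction on $z_j$,
$$\mathrm{ex}_j(x)\le C\,\frac{u_j^2+\bar\Phi(z_j)}{1+(z_j)_+^2}.\tag{5.5}$$
This is trivial if $z_j\le1$ or $u_j\ge z_j/4$. Otherwise it follows from (5.4) and $u\phi(3z/4)\le u^2/z^2+z^2\phi(3z/4)^2$.

Let $B$ consist of $S$ and the $s$ indices with the largest $u_j$. On $\mathcal G$, (A2) and (A3) give
$$\sum_{j\in B}u_j^2\le C\bar Q^2,\qquad\max_{j\notin B}u_j\le C\sqrt L/t,\qquad\frac1p\sum_ju_j^2\le CL/t^4.$$
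Put $\Xi=p^{-1}\sum_{j\notin B}(e^{2tu_j}-1)F_j$. Outside $B$ we have $e^{2tu_j}=t^{o(1)}$. If $|\theta_j|\le L/(4t)$ then $F_j\le\sqrt t$, so these terms contribute at most $t^{-1/2+o(1)}$ to $\Xi$. Lemma 3.2 handles the other terms. Thus $\mathbb E[\Xi;\mathcal G]\le t^{-c}$.

(b) Split the nulls into three groups.

* If $z_j<t^{1/4}$, then $|\theta_j|>1$ and $\mathrm{ex}_j(x)\le1\le e^{\sqrt t}\bar\Phi(z_j)$. By Lemma 3.2, the expected total is at most $Ce^{\sqrt t-ct}N_0(x)$.
* If $z_j\ge t^{1/4}$ and $j\in B$, then (5.5) bounds the expected total by $Ct^{-1/2}(r+N_0(x))$.
* For the remaining nulls, (5.4) bounds the total by $\Xi N_0(x)$.

This proves the first inequality. The second follows from (5.5), (3.5) and Lemma 3.2, since $S\subset B$ and at most $2r$ entries of $d$ are nonzero.

(c) Signals with $z_j\ge z-2$ contribute at most $C_Dr/z^2$, by (5.5). The others have $|\theta_j|>1$ and $z_j<t^{1/4}$. They contribute $o(r)$, as in the first group above.

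(d) Define $x^*$ by $N_0(x^*)=r\sqrt t$. By monotonicity it suffices to treat $x_{\min}\le x\le x^*$. The function
$$g_j(x)=\mathbb E\big[e^{-\theta_j^2/2}\cosh(\theta_j\zeta)\ \big|\ |\zeta|>x,\ b^0\big]$$
is nondecreasing. Lemma 3.3(a) therefore gives $\mathbb E[V_W(x)\mid b^0]\le(\Theta+o_P(1))N_0(x)$, uniformly in $x$.

If $j\notin B$ and $z_j<u_j$, then $|\theta_j|\ge x_{\min}/2$ and $\mathrm{ex}_j(x)\le C\bar\Phi(z_j)$. On $\mathcal G$, the signals and the null excesses thus contribute at most
$$N_0(x)\Big(\Xi+\frac Cp\sum_{j\in B\text{ or }|\theta_j|\ge x_{\min}/2}F_j+\frac C{N_0(x^*)}\sum_{j\in S}F_j\bar\Phi(x^*-|b_j^0|)\Big)+C\bar Q^2.$$
Here we used that $\bar\Phi(x-a)/\bar\Phi(x)$ increases in $x$ for $a\ge0$. The bracket is $o_P(1)$ by Lemma 3.2, Lemma 3.1(a) and $|B|=o(p)$. Finally, $\bar Q^2\le rL$. ∎

**Proof of Lemma 3.5.** Quietness gives $\hat b_j=0$. Let $\tilde b$ be the new minimizer, and set
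$$z=\tilde b_j,\qquad\Delta=\tilde b-\hat b-ze_j,\qquad f=(G\Delta)_j,\qquad v=\Delta-fe_j,\qquad\tau=\tilde U_j-U_j.$$
Then $\tau=x-z-f$, so $\tilde T_j-T_j-x=-f$. Also $|\tau|\le(1+2\gamma)t$ and $\tilde U-U=\tau Ge_j-Gv$. Since $(Gv)_j=0$,
$$\langle\tilde U-U,\Delta\rangle=\tau f-\|Xv\|^2.\tag{5.6}$$

We bound the left side from below. If $b_j=0$, then
$$J_\lambda(b+ze_j)-J_\lambda(b)=\lambda_1|z|-\sum_{i<p}(\lambda_i-\lambda_{i+1})\min(|b|_{(i)},|z|).$$
By (3.6), this is a $t^{-1/2}$-Lipschitz function of $b$. Since $\tilde U\in\partial J_\lambda(\tilde b)$,
$$\langle\tilde U,\Delta\rangle\ge J_\lambda(\tilde b)-J_\lambda(\hat b+ze_j)\ge J_\lambda(\hat b+\Delta)-J_\lambda(\hat b)-t^{-1/2}\|\Delta\|.$$

Whether the inequalities in (3.1) hold depends only on the numbers $(|U_i|-\lambda_*)_+$. Also $\hat b_i=0$ when $|U_i|<\lambda_*$. Replacing each such $U_i$ by $\lambda_*\operatorname{sgn}\Delta_i$ therefore gives another subgradient at $\hat b$. With $\mu_i=(\lambda_*-|U_i|)_+$, it follows that
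$$\langle\tilde U-U,\Delta\rangle\ge\sum_i\mu_i|\Delta_i|-t^{-1/2}\|\Delta\|.\tag{5.7}$$

For $i\notin A\cup\{j\}$ we have $\mu_i\ge1/t$ and
$$(1+2\gamma)t|\rho_{ij}|\le(1-\gamma)\mu_i.$$
Indeed, for non-neighbors the left side is at most $2t^{-3/2}$. For neighbors it is at most $(1-8\gamma)t$, while $\mu_i\ge(1-2\gamma)t$. Combining this with (5.6), (5.7) and quietness gives
$$\|Xv\|^2+\gamma\sum_{i\notin A}\mu_i|\Delta_i|\le3t^{-1/2}\|v\|.\tag{5.8}$$
Thus $\|v\|_1\le(\sqrt{rt+1}+3\sqrt t/\gamma)\|v\|=o(\sqrt s)\|v\|$. By (3.3), $\|v\|\le Ct^{-1/2}$, so the left side of (5.8) is at most $C/t$. Therefore
$$|f|\le t^{-3/2}\|\Delta\|+t^{-1}\sum_{i\notin A}\mu_i|\Delta_i|\le Ct^{-2}.$$
For $i\sim j$, we have $|\tilde U_i|\le\gamma t+(1-8\gamma)t+\|Xv\|\le(1-\gamma)t<\lambda_*$. Hence $\tilde T_i=\tilde U_i$. ∎

**Proof of Proposition 3.6.** Call $j$ *bad* if it is not quiet or if $|(Gh)_j|>t^{-3/2}$. We first show that
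$$\mathbb E[\#\{\text{bad }j\};\mathcal G]\le C_Dp/t.\tag{5.9}$$
Lemma 3.4(a) and (A3) give $\mathbb E[\|Gh\|^2;\mathcal G]\le Cp/t^4$, which handles the condition on $(Gh)_j$. Together with $U=b^c+\theta+Z-Gh$ and Lemma 3.2, it also bounds the expected number of $i$ with $|U_i|>\gamma t$ by $Cp/t^6$. Each such $i$ has at most $Kt^5$ neighbors. The other two conditions of quietness follow from (3.8), $\omega_i\le\|G\|$ and Markov's inequality. This proves (5.9).

Now fix a label $l\le p$ and write $j=\pi(l)$. Take an independent $\zeta\sim N(0,1)$ and define the *base data*
$$b^{(l)}=b^0-b_j^0e_j,\qquad\epsilon^{(l)}=\epsilon+(\zeta-Z_j)X_j,\qquad y=Xb^{(l)}+\epsilon^{(l)}.$$
They follow our model with $a_l$ replaced by zero. Given the base data, $j$ is uniform on the zeros of $b^{(l)}$. The variable $M_j$ is independent of $(j,b^{(l)},\epsilon^{(l)})$, and $\theta_j$ is the same for both data sets. Finally, $Y=y+(M_j-\zeta)X_j$.

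Suppose that $j$ is not bad for the base data. For these data $h_j=0$, so $|T_j-W_j|\le t^{-3/2}$ by (3.4). By Lemma 3.5, $j$ is then regular for the actual data unless $|U_j|>t+1$. Integrating over $M_j$ and using (3.5) gives, for $x\le t+1$,
$$P\big(j\text{ irregular},\ |U_j|\le t+1,\ |W_j|>x\big)\le2\bar\Phi(x-a_l)\,\mathbb E[F_j;\ j\text{ bad for the base data}].\tag{5.10}$$
The last expectation is $o(1)$ uniformly in $l$, by (5.9) and uniform integrability.

For $l>k$ we have $b^{(l)}=b^0$, so both sides of (5.10) may be restricted to $\mathcal G$. The bad event then has probability at most $C_D/t$. Splitting at $|\theta_j|=L/(4t)$ bounds the expectation by $t^{-c}$. With (3.7), this proves the part of (a) that concerns $|W_j|>x$.

Within any set of indices,
$$\#\{\text{irregular},\,|T_j|>x\}\le\#\{|T_j|>x\}-\#\{|W_j|>x+\delta\}+\#\{\text{irregular},\,|W_j|>x\}.\tag{5.11}$$
For $x\in\mathcal I$, the conditional mean of the first difference is at most $\sum_j(\mathrm{ex}_j(x)+4t\delta\bar\Phi(z_j))$. Applying Lemma 3.4(b) to the nulls completes (a).

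For (b), only the signals remain. By (5.10) and (3.7), the expected number of irregular signals with $|W_j|>x_0$ is $o(r)$. Fix $z\ge4$. At most $r/\bar\Phi(z)$ signals have $a_l>t-z$. By (5.10) with $x=-1$ and (3.7), only $o(r)$ of them are irregular on average. For the other signals, (5.11) and Lemma 3.4(c) give the bound $C_Dr/z^2+o(r)$ on $\mathcal G$. Let $z\to\infty$. ∎

**Proof of Lemma 3.7.** In this proof $U$ and $T$ belong to the problem with weights $\lambda_{i\wedge Dr}$. Put $m_1=\lceil rt^3\rceil$. Suppose that
$$|U|_{(m)}<\lambda_m^{BH}\quad(Dr\le m\le m_1),\qquad\sum_{i\le m}|U|_{(i)}<\sum_{i\le m}\lambda_i^{BH}\quad(m\ge m_1).\tag{5.12}$$
Then the truncated solution has fewer than $Dr$ nonzero entries. It satisfies (3.1) for the original weights, with strict inequality for all $m\ge Dr$. So the two problems have the same $U$. As equality must hold at $m=R$, every original minimizer has $R<Dr$.

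It remains to prove (5.12). Choose $\eta>0$ with $q(\Theta+2\eta)(1+\eta)\le1-3\eta$ for large $p$. Constants may now depend on $\eta$.

*Ranks up to $m_1$.* Consider the $O(L)$ grid points $m=Dr(1+\eta)^i\le m_1$. For each, define $x$ by $N_0(x)=q(1+\eta)m$. Then $x\in\mathcal I$, and it suffices to show $\#\{j:|T_j|>x\}<m$. We bound three groups separately, on $\mathcal G\cap\mathcal G_\eta$.

* Regular nulls number at most $V_W(x-\delta)$. By Lemma 3.3(b), this exceeds $(1-3\eta)m$ with probability at most $C(m^{-1}+t^{-1/2})$.
* Irregular nulls exceed $\eta m$ with probability at most $Ct^{-c}$, by Proposition 3.6(a).
* Signals exceed $\eta m$ with probability at most $C((r/m)^{c_0}+p^{-c_0})$, by Lemmas 3.4(b) and 3.1(a).

The sum over the grid is at most $CD^{-c_0}+o(1)$.

*Ranks from $m_1$ on.* Put $\Theta'=\Theta+\eta$ and define $x$ by $\Theta'N_0(x)=m$. Since $m\le p$ and $\Theta'\ge1+\eta$, this $x$ is bounded away from zero. We have
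$$\sum_{i\le m}|U|_{(i)}\le mx+\sum_j(|U_j|-x)_+,\qquad |U_j|\le\lambda_1\le Ct.$$
On the event in Lemma 3.4(d), integration gives
$$\mathbb E\Big[\sum_{i\le m}|U|_{(i)}\ \Big|\ b^0\Big]\le\int_0^m\bar\Phi^{-1}\Big(\frac w{2p\Theta'}\Big)dw+Crt^{3/2}.$$
On the other hand,
$$\sum_{i\le m}\lambda_i^{BH}\ge\int_0^m\bar\Phi^{-1}\Big(\frac{qw}{2p}\Big)dw-Ct.$$
Since $q\Theta'\le1-\eta$, the second integrand is larger than the first, by at least $c/t$ when $w\ge1$. The conditional mean is therefore at least $cm/t$ below $\sum_{i\le m}\lambda_i^{BH}$.

By (A2), $\sum_{i\le m}|U|_{(i)}$ is Lipschitz in $\epsilon$ with constant $(Km\lceil m/s\rceil)^{1/2}$. Gaussian concentration bounds the total failure probability by
$$\sum_{m=m_1}^p\exp\big(-c\min(m,s)/t^2\big)\le Ct^2e^{-ct}+pe^{-ct^4}\to0.\qquad∎$$

**Proof of Proposition 2.2.** Replace the selected set by the empty set whenever $R>Dk$. This changes the power by at most $P(R>Dk)$. Fix $l\le k$ and condition on $b^{(l)}$, the vector $b^0$ with signal $l$ removed. Let $\alpha_j$ be the probability of selecting $j$ when $Y=Xb^{(l)}+\epsilon$. Then $\sum_j\alpha_j\le Dk$.

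By the Neyman–Pearson lemma, a signal $\pm a_l$ placed at $j$ is selected with probability at most $\Phi(\Phi^{-1}(\alpha_j)+a_l)$. This is concave and increasing in $\alpha_j$. Averaging over the $p-k+1$ possible positions gives the bound
$$\Phi\Big(a_l-\bar\Phi^{-1}\Big(\frac{Dk}{p-k+1}\Big)\Big)=\Phi\Big(a_l-\sqrt{2\log(p/k)}\Big)+o(1).$$
Average over $l$ and let $D\to\infty$. ∎

**Proof of Corollary 2.6.** Since $n\ge s$, we have $\log p=O(k)$. By (A1), $p/n\to\infty$. For strong signals, monotonicity of $N_1/N_0$ gives $r/k\to1$. Hence $\nu=kt^2/p$ and $kt^4/(2n)\to\beta$.

(a) Since $G$ has rank at most $n$, we have $\operatorname{tr}G^2\ge p^2/n$ (Welch, 1974). The average of the $\omega_j$ is thus at least $p/n-1$, and Jensen's inequality gives $\liminf\Theta\ge e^\beta$. For isotropic designs, $\Theta\to e^\beta$ directly.

Pass to a subsequence along which $\Theta$ converges. If $\lim q\Theta<1$, apply Theorem 2.5. Otherwise apply it to the sequence truncated at $Dr$. This gives $FDP\ge1-o_P(1)$ on $\{R<Dr\}$. On the complement, $FDP\ge1-k/(Dr)$. Let $D\to\infty$.

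(b) By (3.10), $\lambda^H$ satisfies (A4), and $\lambda_i^H=\lambda_i^{BH}+O(1/t)$ for $i=O(k)$. Hence $\sum_{j<i}(\lambda_j^H)^2=it^2+o(kt^2)$ in this range. For $u=i/k$ in a compact subset of $(0,\infty)$,
$$f_i\lambda_i^{BH}=t+(\beta u-\log u+o(1))/t.$$
Very small $u$ cannot lower the running minimum in (1.1) on this compact set, since $f_i\ge1$. For $u$ above a large constant and $i<n-2$, we have $u=O(t^4)$ and $f_i^2\ge1+\beta u/t^2$. This gives
$$(f_i\lambda_i^{BH})^2\ge t^2-4\log u+\beta u/2,$$
so very large $u$ cannot lower the minimum either. Thus $\lambda^H$ is constant from an index $O(k)$ onwards, and
$$\lambda_i^H=t+(\beta w-\log w+o(1))/t,\qquad w=\min(i/k,1/\beta).$$

Theorem 2.5 gives $R-V=k+o_P(k)$. With $u=R/k$, it also gives
$$1-\frac1u=\frac{qwe^{\beta(1-w)}}u+o_P(1).$$
The left side increases in $u$ and the main term on the right decreases. So $R/k$ converges to the unique root.

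The limiting FDP is at most $q$ exactly when $we^{\beta(1-w)}\le u$ at $u=1/(1-q)$. For $\beta\le1-q$ this always holds. For $\beta>1-q$ it reads $\beta e^{1-\beta}\ge1-q$, which in this range is equivalent to $\beta\le\beta_q$.

(c) For $k/\sqrt{\log p}\le i\le k$, we have $N_1(\lambda_i^{BH})=k\bar\Phi((\log\log p)^{1/3}+o(1))$. It follows that $k/\sqrt{\log p}\le r=o(k)$. Therefore $r\to\infty$, $t=\sqrt{2\log(p/k)}+o(1)$ and $\Theta\to e^\beta$. By Theorem 2.5, $R=o_P(k)$. Then (3.10) gives $\lambda_R^H=\lambda_R^{BH}+o_P(1/t)$, and Theorem 2.5(iii) gives $FDP\to qe^\beta$. ∎
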